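# Asymptotic properties of a multicolored randomly reinforced urn with unbounded batch sizes: a necessary and sufficient condition for joint normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multicolored randomly reinforced urn from which $N_n$ balls are drawn at stage $n$. Yang, Hu, Li and Bai proved joint asymptotic normality of the estimators of the reinforcement means for bounded $N_n$ and bounded third moments. We remove the bound on $N_n$ and use only second moments. For i.i.d. reinforcements that are bounded away from zero and have nonsingular covariance, we show that joint normality holds if and only if $N_n^2/\sum_{j\le n}N_j^2\to0$. The criterion covers all deterministic batch sizes, and all adaptive ones satisfying a stability condition. The asymptotic independence known for bounded batches undergoes a phase transition. If $N_n$ grows like $n^\beta$, the colors whose means are at least $1/(1+\beta)$ times the largest are all estimated at rate $\sqrt n$, with errors that are correlated in general. We also show that the exact growth orders of the colors persist precisely when the relative batch sizes are square summable. A chi-squared test for batched multi-armed bandits follows.

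## 1. Introduction

In the urn of Eggenberger and Pólya [4], a ball is sampled at each stage and put back with a fixed number of further balls of its color. In a randomly reinforced urn (RRU) this number is random, and its law depends on the color. With $d$ colors, the replacement matrix at stage $n$ is
$$\mathbf R_n=\operatorname{diag}(A_{n1},\dots,A_{nd}).$$
When colors stand for treatments, or for arms of a bandit, the reinforcement means $m_1\ge\dots\ge m_d$ are the quantities to be estimated and compared.

The single-draw model is well understood. Muliere, Paganoni and Secchi [10] showed that a color with strictly largest mean takes over the urn. For two colors and bounded reinforcements, May and Flournoy [9] found that the inferior color is drawn on the order of $n^{m_2/m_1}$ times, and that the two sample means are asymptotically normal and independent. Zhang, Hu, Cheung and Chan [16] treated $d$ colors. They obtained the exact orders under an $L\log L$ condition and joint normality under second moments.

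Two-color versions with several draws per stage were studied in [1] and by Crimaldi, Louis and Minelli [2, 3]. Yang, Hu, Li and Bai [13] considered the multicolored multiple-drawing model. They assume that the batch size $N_n$ is bounded, that its first two conditional moments converge, and that the $A_{nk}$ are at least 1 and have bounded third moments. Write $H_{nk}$ for the number of balls of color $k$, $T_{nk}$ for the number drawn so far, and $\hat m_{nk}$ for their average reinforcement. Theorems 3.5 and 4.2 of [13] state that
$$\frac{H_{nk}}{H_{nl}^{m_k/m_l}}\to\xi_{kl}\in(0,\infty)\ \text{ a.s.},\qquad \Big(\sqrt{T_{nk}}\,(\hat m_{nk}-m_k)\Big)_{k\le d}\to\mathcal N(0,\Sigma)\ \text{ stably}.\tag{1}$$
The form of $\Sigma$ makes the estimator of each non-maximal mean asymptotically independent of all the others. Yang, Yan and Jiang [14] have since proved a functional limit theorem for a variant in which each drawn ball receives its own reward. They also assume bounded batches and third moments.

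This paper determines how large the batches in the model of [13] may be. Put $\delta_n=N_n/\sum_{j\le n}N_j$.

1. Our main result, Theorem 4.1, shows that joint normality is governed by the condition $N_n^2/\sum_{j\le n}N_j^2\to0$. The condition is sufficient under second moments, and it is necessary for every nonsingular i.i.d. reinforcement law.
2. For batches of order $n^\beta$, Theorem 4.2 gives the limiting covariance. It has a transition at $m_k/m_1=1/(1+\beta)$. The case $\beta=0$ contains the central limit theorem of [13].
3. The exact orders in (1) hold precisely on the event $\{\sum\delta_n^2<\infty\}$, for arbitrary adaptive batches (Theorem 3.3). For bounded batches, $L\log L$ suffices (Theorem 3.2).

The proofs of normality in [9, 13, 16] rest on the exact orders, whereas Theorem 4.1 also applies when these fail. We show instead that, up to negligible errors, the sampling weights are determined by the state of the urn at a suitable earlier stage $r_n$.

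Several ingredients have precedents. The condition in item 1 is Noether's condition, classical for sums with nonrandom weights. See Eicker [5], who also used sandwich covariance estimators. Our stability assumption is of the type introduced by Lai and Wei [8]. Square summability of relative step sizes is Pemantle's criterion for the time-dependent Pólya urn [11]; see also [12]. The comparison of logarithms of color counts through a common random clock follows [9, 16].

Section 2 sets up the model. Sections 3, 4 and 5 treat the urn composition, estimation and testing, and Section 6 gives examples. Appendices A, B and C contain the main proofs, the technical lemmas and the martingale tools.

## 2. Notation and Assumptions

The urn has $d\ge2$ colors and nonrandom initial counts $H_{0k}>0$. At stage $n$ we draw $N_n$ balls, of which $X_{nk}$ have color $k$, and set
$$H_{nk}=H_{n-1,k}+A_{nk}X_{nk},\qquad S_n=\sum_kH_{nk},\qquad Z_{nk}=H_{nk}/S_n .$$
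Bold letters denote the corresponding vectors. Let $(\mathcal G_n)$ be a filtration such that $\mathcal G_n$ records the first $n$ stages and $N_{n+1}$. Put $\mathcal G_n^+=\mathcal G_n\vee\sigma(\mathbf X_{n+1})$. The rules are as follows.

I. $N_n$ is a $\mathcal G_{n-1}$-measurable positive integer.

II. Given $\mathcal G_{n-1}$, the vector $\mathbf X_n$ is a sample of size $N_n$ from the urn, taken (a) without replacement or (b) with replacement. In case (a), all counts are integers and $N_n\le S_{n-1}$.

III. $\mathbf A_n\in[0,\infty)^d$ is independent of $\mathcal G_{n-1}^+$, and $m_{nk}=\mathbb EA_{nk}\in(0,\infty)$. Its components may be dependent.

Some results use the lower bound
$$A_{nk}\ge a_*>0\quad\text{for all }n,k,\tag{P}$$
which is part of the model in [13], with $a_*=1$. Define
$$T_n=\sum_{j\le n}N_j,\quad U_n=\sum_{j\le n}N_j^2,\quad T_{nk}=\sum_{j\le n}X_{jk},\quad U_{n,kl}=\sum_{j\le n}X_{jk}X_{jl},$$
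$$\delta_n=\frac{N_n}{T_n},\qquad \epsilon_n=\frac{N_n}{S_{n-1}},\qquad \psi(x)=\sup_{n,k}\mathbb E\big[A_{nk}(1\wedge xA_{nk})\big].$$

**Assumption 1.** $\int_0^1\psi(x)x^{-1}dx<\infty$.

**Assumption 2.** $m_{nk}\to m_k$, where $m_1=\dots=m_t>m_{t+1}\ge\dots\ge m_d>0$ for some $t\le d$. With $\rho_k=m_k/m_1$, we have $\sum_n\delta_n|m_{nk}-\rho_km_{n1}|<\infty$ a.s. for each $k$.

**Assumption 3.** The family $\{|\mathbf A_n|^2\}$ is uniformly integrable, and $\operatorname{Cov}(\mathbf A_n)\to C=(c_{kl})$.

**Assumption 4.** $\sqrt{T_{nk}}\,|m_{nk}-m_k|\to0$ a.s. for each $k$.

**Assumption 5.** There are constants $a_n,b_n$ such that $T_n/a_n$ and $U_n/b_n$ converge a.s. to finite positive random variables. In addition, either (P) holds or $\sum\delta_n^2<\infty$ a.s.

**Remark 2.1.** Assumption 3 gives $\psi(x)=O(x)$, so it implies Assumption 1. For i.i.d. $\mathbf A_n$, Assumption 1 says that $\mathbb EA_{1k}\log^+A_{1k}<\infty$, and Assumption 3 says that the variances are finite. Assumptions 2 and 4 are then automatic, after relabeling the colors. Under (P), every deterministic sequence $(N_n)$ satisfies Assumption 5.

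## 3. Asymptotic properties of $\mathbf Z_n$

In this section the batch sizes may depend on the past in any way.

### 3.1. The limit of $\mathbf Z_n$

**Theorem 3.1.** *Under Assumptions 1 and 2, almost surely on $\{\epsilon_n\to0\}$,*
$$\frac{\log H_{nk}}{\log S_n}\to\rho_k\quad(k\le d),\qquad \sum_{k\le t}Z_{nk}\to1 .$$

Under (P) we have $S_{n-1}\ge a_*T_{n-1}$. Hence, for a constant $K$,
$$1\wedge\epsilon_n\le K\delta_n,\tag{2}$$
and the theorem applies on $\{\delta_n\to0\}$.

### 3.2. The exact order of $Z_{nk}$

**Theorem 3.2.** *Under Assumptions 1 and 2, there are random variables $W_k$ such that, almost surely on $\{\sum_n\delta_n\psi(\delta_n)<\infty\}$,*
$$\frac{S_n}{T_n}\to m_1,\qquad \frac{H_{nk}}{T_{nk}}\to m_k,\qquad \frac{T_{nk}}{T_n^{\rho_k}}\to W_k\in(0,\infty).$$
*On this event $T_n^{1-\rho_k}Z_{nk}\to\rho_kW_k$, and each $H_{nk}/H_{nl}^{m_k/m_l}$ has a limit in $(0,\infty)$.*

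For bounded batches $\delta_n=O(1/n)$, so Assumption 1 makes this event certain. Thus $L\log L$ replaces the third moments in Theorems 3.5 and 3.7 of [13]. Under second moments, the restriction on the batch sizes is exact.

**Theorem 3.3.** *Suppose that Assumptions 2 and 3 and (P) hold.*

*(i) If $\lim_n\operatorname{Var}(A_{nk}/m_k-A_{nl}/m_l)>0$, then, up to a null set,*
$$\big\{H_{nk}/H_{nl}^{m_k/m_l}\text{ has a limit in }(0,\infty)\big\}=\Big\{\sum_n\delta_n^2<\infty\Big\}.$$

*(ii) Almost surely on $\{\delta_n\to0,\ \sum\delta_n^2=\infty\}$, we have $Z_{nk}\to0$ for every $k\le t$ with $c_{kk}>\min_{l\le t}c_{ll}$.*

So a color with maximal mean can lose its share because of its variance. This is an urn counterpart of Gillespie's principle of selection against variance [6].

## 4. Parameter Estimation

### 4.1. A criterion for joint normality

As in [13], we estimate $m_k$ by $\hat m_{nk}=T_{nk}^{-1}\sum_{j\le n}A_{jk}X_{jk}$. Define
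$$Y_{nk}=\frac{T_{nk}(\hat m_{nk}-m_k)}{\sqrt{U_{n,kk}}},\qquad \Gamma_{n,kl}=\frac{c_{kl}\,U_{n,kl}}{\sqrt{U_{n,kk}U_{n,ll}}},$$
$$\hat\Gamma_{n,kl}=\frac{\sum_{j\le n}X_{jk}X_{jl}(A_{jk}-\hat m_{nk})(A_{jl}-\hat m_{nl})}{\sqrt{U_{n,kk}U_{n,ll}}}.$$
Every color is eventually drawn, by Lemma B.2. Until then, set $\mathbf Y_n=0$ and $\Gamma_n=\hat\Gamma_n=C$.

The matrices $\Gamma_n$ need not converge. We therefore express joint asymptotic normality as
$$\mathbb E\Big[\chi\Big(e^{i\mathbf v^\top\mathbf Y_n}-e^{-\mathbf v^\top\Gamma_n\mathbf v/2}\Big)\Big]\to0\quad\text{for all }\mathbf v\in\mathbb R^d\text{ and all bounded random variables }\chi.\tag{3}$$
If $\Gamma_n\to\Gamma$ in probability, (3) is stable convergence to $\mathcal N(0,\Gamma)$.

**Theorem 4.1.** *Suppose that Assumptions 2–5 hold, and consider the condition*
$$\frac{N_n^2}{N_1^2+\dots+N_n^2}\to0\quad\text{a.s.}\tag{4}$$

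*(i) If (4) holds, then (3) holds, and $\hat{\mathbf m}_n\to\mathbf m$ and $\hat\Gamma_n-\Gamma_n\to0$ in probability. If $C$ is also positive definite, then*
$$\hat\Gamma_n^{-1/2}\mathbf Y_n\to\mathcal N(0,I_d)\quad\text{stably}.$$

*(ii) Conversely, let the $\mathbf A_n$ be identically distributed, with $C$ positive definite. If (3) holds, even just for $\chi=1$, then (4) holds.*

**Remark 4.1.** The matrix $\hat\Gamma_n$ involves $A_{jk}$ only when color $k$ is drawn at stage $j$. It requires no knowledge of $t$, of the ranking of the means, or of the growth of $N_n$.

### 4.2. The covariance for polynomially growing batches

Suppose that, for a constant $\beta\ge0$ and finite positive random variables $N$ and $Q$,
$$\frac{T_n}{n^{1+\beta}}\to\frac N{1+\beta},\qquad \frac{U_n}{n^{1+2\beta}}\to\frac Q{1+2\beta}\quad\text{a.s.}\tag{5}$$
Put $\alpha_k=(1+\beta)\rho_k$ and $\kappa=(Q-N\mathbb I\{\beta=0\})/N^2$.

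**Theorem 4.2.** *Under Assumptions 2–4 and (5), Assumption 5 and (4) hold, and $T_{nk}/n^{\alpha_k}\to\eta_k\in(0,\infty)$ a.s. Moreover,*
$$\Big(n^{(\alpha_k\wedge1)/2}(\hat m_{nk}-m_k)\Big)_{k\le d}\to\mathcal N(0,\Omega)\quad\text{stably},$$
*where*
$$\Omega_{kl}=\frac{c_{kk}}{\eta_k}\,\mathbb I\{k=l,\ \alpha_k\le1\}+\frac{\kappa\,c_{kl}\,\alpha_k\alpha_l}{\alpha_k+\alpha_l-1}\,\mathbb I\{\alpha_k\ge1,\ \alpha_l\ge1\}.\tag{6}$$

**Remark 4.2.** In the setting of [13, Theorem 4.2], the martingale strong law gives (5) with $\beta=0$. Our Assumptions 2 and 3 hold there, and by Theorem 3.2 our Assumption 4 reduces to theirs. For $k\le t$ we have $\eta_k=NZ_k$, where $Z_k=\lim Z_{nk}$. Therefore
$$\sqrt{\eta_k\eta_l}\,\Omega_{kl}=c_{kk}\mathbb I\{k=l\}+c_{kl}\sqrt{Z_kZ_l}\,(Q/N-1)\,\mathbb I\{k,l\le t\},$$
which is the matrix $\Sigma$ in (1).

**Remark 4.3.** The estimator of a color with $\alpha_k<1$ is asymptotically independent of the others, given the limits $\eta_1,\dots,\eta_d$ and $\kappa$. If $\alpha_k,\alpha_l>1$ and $c_{kk}c_{ll}>0$, the limiting correlation is
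$$\frac{c_{kl}}{\sqrt{c_{kk}c_{ll}}}\cdot\frac{\sqrt{(2\alpha_k-1)(2\alpha_l-1)}}{\alpha_k+\alpha_l-1},$$
even when neither mean is maximal. At $\alpha_k=1$, both terms of (6) contribute.

## 5. Hypothesis Testing

View the colors as arms of a bandit. At stage $n$ the player spreads $N_n$ units over the arms, and arm $k$ pays $A_{nk}$ per unit. For a fixed $q\times d$ matrix $B$ of rank $q$, we test
$$H_0:B\mathbf m=0\qquad\text{versus}\qquad H_1:B\mathbf m\ne0 .$$
This includes equality of the expected payoffs in any group of arms, optimal or not. With $D_n=\operatorname{diag}(\sqrt{U_{n,kk}}/T_{nk})$, put
$$\Theta_n=(B\hat{\mathbf m}_n)^\top\big(BD_n\hat\Gamma_nD_nB^\top\big)^{-1}B\hat{\mathbf m}_n .$$

**Corollary 5.1.** *Suppose that Assumptions 2–5 and (4) hold and that $C$ is positive definite. Under $H_0$, $\Theta_n\to\chi^2(q)$ in distribution. Under $H_1$, $\Theta_n\to\infty$ in probability.*

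The test that rejects when $\Theta_n>\chi^2_{1-\alpha}(q)$ thus has asymptotic level $\alpha$, and its power tends to one.

## 6. Examples

Let the $\mathbf A_n$ be i.i.d., with (P) and a finite positive definite covariance. Sample with replacement.

**Case a: linear growth.** Take $N_n=n$ and $\mathbf m=(8,6,2)$. Then $\boldsymbol\alpha=(2,\frac32,\frac12)$, and the three estimators converge at rates $n^{1/2}$, $n^{1/2}$ and $n^{1/4}$. The limiting correlation of the first two is $2\sqrt6/5\approx0.98$ times that of $A_{11}$ and $A_{12}$. In the setting of [13] it is zero.

**Case b: normality without exact orders.** Take $N_n=\lceil e^{n^\gamma}\rceil$ with $0<\gamma\le1$. For $\gamma<1$ we have $\delta_n\sim\gamma n^{\gamma-1}$ and $N_n^2/U_n\sim2\gamma n^{\gamma-1}$. For $\gamma=1$ both have positive limits. So the exact orders hold if and only if $\gamma<1/2$, while (3) holds if and only if $\gamma<1$.

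**Case c: exact orders without normality.** Take $N_n=2^i$ if $n=4^i$, and $N_n=1$ otherwise. Then $\sum\delta_n^2<\infty$, but $N_n^2/U_n\to3/7$ along $n=4^i$.

**Case d: stability cannot be omitted.** Let $t=1$ and $n_i=i!$ for $i\ge3$. Put $N_j=2$ if $n_i<j\le2n_i$ and $Y_{n_i,1}<0$, and put $N_j=1$ otherwise. Then (4) holds. By Theorem 3.2, $X_{j1}=N_j$ at all but $o(n)$ of the first $n$ stages. The classical central limit theorem therefore shows that $Y_{2n_i,1}/\sqrt{c_{11}}$ converges in law to
$$\frac{\zeta_1+\zeta_2}{\sqrt2}\,\mathbb I\{\zeta_1\ge0\}+\frac{\zeta_1+2\zeta_2}{\sqrt5}\,\mathbb I\{\zeta_1<0\},$$
with $\zeta_1,\zeta_2$ independent standard normal. This law has positive mean, so (3) fails. The mechanism is familiar from batched bandits [15].

## Appendix A. Proofs of main results

Throughout, $K$ and $c$ are positive constants that may change from line to line, and $\mathbb E_n=\mathbb E(\cdot\mid\mathcal G_n)$. The symbols $O$ and $o$ hold almost surely, possibly with random constants. Put
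$$\lambda_{nk}=N_nZ_{n-1,k}=\epsilon_nH_{n-1,k},\qquad u_{nk}=\frac{A_{nk}X_{nk}}{H_{n-1,k}},\qquad e_{nk}=\mathbb E_{n-1}(u_{nk}\wedge u_{nk}^2),$$
$$\tau_n=\sum_{j\le n}m_{j1}\epsilon_j,\qquad M_{nk}=\sum_{j\le n}X_{jk}(A_{jk}-m_{jk}).$$
Then $H_{nk}=H_{n-1,k}(1+u_{nk})$ and $\mathbb E_{n-1}u_{nk}=m_{nk}\epsilon_n$. Also,
$$H_{nk}=H_{0k}+\sum_{j\le n}m_{jk}X_{jk}+M_{nk},\qquad \sum_k\frac{H_{nk}}{m_k}=(1+o(1))T_n+\sum_k\frac{M_{nk}}{m_k}.\tag{A1}$$

The function $\psi$ is positive and nondecreasing, and $\psi(Kx)\le K\psi(x)$ for $K\ge1$. Assumption 1 gives $\psi(0+)=0$, so the $A_{nk}$ are uniformly integrable.

**Proof of Theorem 3.1.** For $u\ge0$, both $u-\log(1+u)$ and $\log^2(1+u)$ lie in $[0,u\wedge u^2]$. On $\{\epsilon_n\to0\}$, (B3) and Lemma B.2 give $e_{nk}=o(\epsilon_n)$ and $\tau_n\to\infty$. Hence $\log(1+u_{nk})$ has conditional mean $(m_k+o(1))\epsilon_n$ and conditional variance $o(\epsilon_n)$.

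Since $\sum\epsilon_n/\tau_n^2<\infty$, Lemma C.1 and Kronecker's lemma yield $\log H_{nk}/\tau_n\to\rho_k$. Thus $\log S_n/\tau_n\to1$, and both claims follow. ∎

**Proof of Theorem 3.2.** Work on the stated event, where $\delta_n\to0$. The variables $y_j=A_{jk}X_{jk}/T_j$ satisfy
$$\mathbb E(y_j\wedge y_j^2\mid\mathcal G_{j-1}^+)\le\delta_j\psi(\delta_j).$$
Lemma C.1 and Kronecker's lemma give $M_{nk}=o(T_n)$. By (A1), $T_n=O(S_n)$. Hence $\epsilon_n=O(\delta_n)$ and $\sum\epsilon_n\psi(\epsilon_n)<\infty$.

Lemma B.3 and Assumption 2 now show that $H_{nk}/T_{nk}\to m_k$ and that $H_{nk}e^{-\rho_k\tau_n}$ has a finite positive limit. So $S_ne^{-\tau_n}$ has such a limit too, and $\sum_{k\le t}Z_{nk}\to1$. Then (A1) gives $S_n\sim m_1T_n$. Eliminating $\tau_n$ completes the proof. ∎

**Proof of Theorem 3.3.** (i) The inclusion $\supset$ follows from Theorem 3.2, because $\psi(x)\le Kx$. For the other inclusion we may assume $\rho:=m_k/m_l\le1$. Put $L_n=\log H_{nk}-\rho\log H_{nl}$, and let $E$ be the event that $L_n$ has a finite limit. Write $s^2=\lim\operatorname{Var}(A_{nk}-\rho A_{nl})>0$.

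*Step 1: $\epsilon_n\to0$ a.s. on $E$.* By Lemma C.1, almost surely on $E$,
$$\mathbb P(|L_n-L_{n-1}|>x\mid\mathcal G_{n-1})\to0\quad\text{for every }x>0.$$
Fix such a sample point at which all counts tend to infinity. Suppose that $\epsilon_n\ge c$ along a subsequence, and consider the conditional laws of $(\mathbf X_n,\mathbf A_n)$ along it.

Under these laws $\mathbf A_n$ has its unconditional distribution. Since $\lambda_{nk},\lambda_{nl}\to\infty$, Lemma B.1 shows that $X_{nk}/\lambda_{nk}$ and $X_{nl}/\lambda_{nl}$ tend to 1 in probability. Concavity gives
$$1+u_{nk}=e^{L_n-L_{n-1}}(1+u_{nl})^\rho\le e^{L_n-L_{n-1}}(1+\rho u_{nl}).$$
Subtract 1 and divide by $\epsilon_n$. As $u_{nk}/\epsilon_n=A_{nk}X_{nk}/\lambda_{nk}$, we obtain $(A_{nk}-\rho A_{nl})^+\to0$ in probability. The mean of $A_{nk}-\rho A_{nl}$ tends to zero. By uniform integrability, this difference tends to zero in $L^1$, and then in $L^2$. This contradicts $s^2>0$.

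*Step 2: $\sum\epsilon_n^2<\infty$ a.s. on $E$.* Let $F=\{\epsilon_n\to0,\ \sum\epsilon_n^2=\infty\}$, and suppose $\mathbb P(F)>0$. Fix $\gamma>0$. With $g_{jk}$ as in Lemma B.4, put
$$I_r=\{j>r:\ \epsilon_{r+1}^2+\dots+\epsilon_j^2\le\gamma\},$$
$$\Sigma_r=\sum_{j\in I_r}\epsilon_j\big[A_{jk}-m_{jk}-\rho(A_{jl}-m_{jl})\big],\qquad R_r=\sum_{j\in I_r}(g_{jk}+g_{jl}).$$
Since $\{j\in I_r\}\in\mathcal G_{j-1}$, we have $\mathbb ER_r\le K\gamma$. On $F$, the interval $I_r$ is finite and $\sum_{I_r}\epsilon_j^2\to\gamma$ as $r\to\infty$. By Lemma C.3, $\Sigma_r$ converges in law to $\mathcal N(0,\gamma s^2)$ under $\mathbb P(\cdot\mid F)$.

On $E\cap F$, (2) and Lemma B.4 give $|\Sigma_r|\le R_r+o(1)$. Therefore
$$\mathbb P(E\cap F)\le\limsup_r\big[\mathbb P(F,\ |\Sigma_r|\le2\gamma^{3/4})+\mathbb P(R_r>\gamma^{3/4})\big]\le K\gamma^{1/4}.$$
Letting $\gamma\to0$ gives $\mathbb P(E\cap F)=0$.

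*Step 3.* On $\{\sum\epsilon_n^2<\infty\}$, Lemma B.3 gives $S_n=O(T_n)$. Hence $\delta_n=O(\epsilon_n)$ and $\sum\delta_n^2<\infty$.

(ii) By (2) and Step 3, the stated event is a.s. contained in $F$. On $F$, for $k\le t$, the variable $\log(1+\epsilon_jA_{jk})$ has conditional variance $O(\epsilon_j^2)$. By Assumption 3, its conditional mean is
$$m_{jk}\epsilon_j-\tfrac12\big(m_1^2+c_{kk}+o(1)\big)\epsilon_j^2 .$$
Lemma C.1 and Kronecker's lemma show that the centered sums are $o(\sum_{j\le n}\epsilon_j^2)$. By Lemma B.4, (2) and Assumption 2, for $k,l\le t$,
$$\log(H_{nk}/H_{nl})=-\tfrac12\big(c_{kk}-c_{ll}+o(1)\big)\sum_{j\le n}\epsilon_j^2 .$$
This tends to $-\infty$ if $c_{kk}>c_{ll}$. ∎

**Proof of Theorem 4.1(i).** Since $\delta_n^2\le N_n^2/U_n\to0$, Lemma B.5 applies. Take $r=r_n$ and $\tilde U$ from that lemma, and put
$$\tilde\Gamma_{kl}=\frac{c_{kl}\tilde U_{kl}}{\sqrt{\tilde U_{kk}\tilde U_{ll}}},\qquad x_{jk}=\frac{X_{jk}}{\sqrt{\tilde U_{kk}}}\quad(r<j\le n).$$
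The matrices $\tilde\Gamma$ are uniformly bounded and $\mathcal G_r$-measurable, and $\Gamma_n-\tilde\Gamma=o_P(1)$. Lemma B.5 also gives
$$\max_jx_{jk}=o_P(1),\qquad \sum_{r<j\le n}x_{jk}x_{jl}=\frac{\tilde U_{kl}}{\sqrt{\tilde U_{kk}\tilde U_{ll}}}+o_P(1).\tag{A2}$$

We have $\sum_{j\le n}X_{jk}T_{jk}^{-1/2}\le2\sqrt{T_{nk}}$, where terms with $X_{jk}=0$ are omitted. So Assumption 4 yields
$$\sum_{j\le n}X_{jk}|m_{jk}-m_k|=o\big(\sqrt{T_{nk}}\big)=o\big(\sqrt{U_{n,kk}}\big).$$
Also $|M_{rk}|\le K(H_{rk}+T_{rk})=o_P(\tilde U_{kk}^{1/2})$. It follows that
$$Y_{nk}=\sum_{r<j\le n}x_{jk}(A_{jk}-m_{jk})+o_P(1),\tag{A3}$$
where the sum is $O_P(1)$ by Lemma C.2.

Let $\mathbf v_n$ be any uniformly bounded $\mathcal G_r$-measurable vectors. Lemma C.3, with weights $(v_{nk}x_{jk})_{k\le d}$, gives
$$\mathbb E_r\,e^{i\mathbf v_n^\top\mathbf Y_n}-e^{-\mathbf v_n^\top\tilde\Gamma\mathbf v_n/2}\to0\quad\text{in }L^1.\tag{A4}$$
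In (3) we may take $\chi$ to be $\mathcal G_\infty$-measurable. Then $\mathbb E_r\chi\to\chi$ in $L^1$, so (A4) proves (3).

Next, $U_{n,kk}\le T_{nk}\max_{j\le n}X_{jk}$. Lemma B.5 therefore gives
$$\frac{\sqrt{U_{n,kk}}}{T_{nk}}\le\frac{\max_{j\le n}X_{jk}}{\sqrt{U_{n,kk}}}=o_P(1).\tag{A5}$$
Hence $\hat{\mathbf m}_n-\mathbf m=D_n\mathbf Y_n=o_P(1)$.

It follows that $\sum_{j\le n}X_{jk}^2(\hat m_{nk}-m_{jk})^2=o_P(U_{n,kk})$. Moreover,
$$\sum_{j\le r}X_{jk}^2(A_{jk}-m_{jk})^2\le K(H_{rk}+T_{rk})^2=o_P(U_{n,kk}).$$
Put $\pi_j=(A_{jk}-m_{jk})(A_{jl}-m_{jl})$, so that $\mathbb E\pi_j\to c_{kl}$. By the Cauchy–Schwarz inequality and (A2), $\hat\Gamma_n-\Gamma_n=o_P(1)$ will follow if, for all $k,l$,
$$\sum_{r<j\le n}x_{jk}x_{jl}(\pi_j-\mathbb E\pi_j)=o_P(1).$$
Split $\pi_j$ according to whether $|\pi_j|\le J$, and center both parts. The conditional variances of the bounded parts sum to at most $J^2\sum x_{jk}^2x_{jl}^2=o_P(1)$. The conditional absolute means of the other parts sum to at most
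$$(2+o_P(1))\sup_j\mathbb E(|\pi_j|;\,|\pi_j|>J).$$
Apply Lemma C.2, and let $n\to\infty$ and then $J\to\infty$.

Finally, suppose that $C\succeq cI$. The entrywise product of $C-cI$ with a correlation matrix is positive semidefinite, by Schur's product theorem. Hence
$$\Gamma_n\succeq cI,\qquad\tilde\Gamma\succeq cI.\tag{A6}$$
So $\hat\Gamma_n$ is invertible with probability tending to one, and $\hat\Gamma_n^{-1/2}-\tilde\Gamma^{-1/2}=o_P(1)$. Taking $\mathbf v_n=\tilde\Gamma^{-1/2}\mathbf v$ in (A4) proves the last claim. ∎

**Proof of Theorem 4.1(ii).** By Assumption 5, almost surely,
$$\delta_n=1-a_{n-1}/a_n+o(1),\qquad N_n^2/U_n=1-b_{n-1}/b_n+o(1).$$
So each of these two sequences either tends to zero a.s., or is a.s. eventually at least some constant $c>0$ along a deterministic subsequence.

*Step 1: $\delta_n\to0$.* Suppose not, and work along such a subsequence. At each stage some color has $X_{nk}\ge N_n/d$. Since reinforcements are nonnegative, this color eventually satisfies
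$$Y_{nk}\ge-m_1T_n/X_{nk}\ge-m_1d/c .$$
Thus $\mathbb P(\mathbf Y_n\in G)\to0$ for the open set $G=(-\infty,-m_1d/c)^d$.

Along a further subsequence, the bounded matrices $\Gamma_n$ converge in law to a random matrix. It is positive definite by (A6), whose proof did not use (4). By (3), $\mathbf Y_n$ then converges in law to a mixture of nonsingular normal laws. Such a mixture gives $G$ positive mass, which contradicts the portmanteau theorem.

*Step 2: a nonnegligible weight.* Lemma B.5(a), (b) now apply. They give (A3) and the second relation in (A2). Suppose that (4) fails. Since $U_{n,kk}\le U_n$ and $\max_kX_{nk}\ge N_n/d$, there are a fixed color $k$ and a constant $c>0$ such that $\mathbb P(x_{nk}\ge c)\ge2c$ along a subsequence. We work along this subsequence.

Put $w_j=x_{jk}\mathbb I\{\sum_{r<i\le j}x_{ik}^2\le2\}$ and $\xi_j=(A_{jk}-m_k)/\sqrt{c_{kk}}$. Define
$$M=\sum_{r<j\le n}w_j\xi_j,\qquad \Lambda=\sum_{r<j\le n}w_j^2\le2 .$$
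Then $\Lambda\to1$ in probability, and $\mathbb P(w_n\ge c)\ge c$ for large $n$. By (3) and (A3), $M$ converges in law to a standard normal variable $\zeta$.

*Step 3: $\xi_1$ has all moments.* The variable $M'=M-w_n\xi_n$ has second moment at most 2. So $\mathbb P(w_n\ge c,\ |M'|\le K)\ge c/2$ for a suitable $K$. This event is independent of $\xi_n$. Hence, for $x>0$,
$$\tfrac c2\,\mathbb P(\xi_1>x)\le\mathbb P(M>cx-K)\to\mathbb P(\zeta>cx-K).$$
Since $\xi_1$ is bounded below, all its moments are finite.

*Step 4: a contradiction.* The Hermite polynomials $h_q(x,v)=\mathbb E(x+i\sqrt v\,\zeta)^q$ satisfy
$$h_p(x+wy,\,v+w^2)=\sum_{q=0}^p\binom pq\,h_{p-q}(x,v)\,w^qh_q(y,1).\tag{A7}$$
For $q\ge1$, the polynomial $h_q(\cdot,1)$ is monic of degree $q$, and $\mathbb Eh_q(\zeta,1)=0$.

The normal law is determined by its moments, and $\xi_1$ is not normal because it is bounded below. So there is a least $p\ge1$ with $\mu:=\mathbb Eh_p(\xi_1,1)\ne0$. Apply (A7) at each $j$ and condition on $\mathcal G_{j-1}^+$. This gives
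$$|\mathbb Eh_p(M,\Lambda)|=|\mu|\,\mathbb E\sum_{r<j\le n}w_j^p\ge|\mu|\,c^{p+1}.$$

On the other hand, the inequalities of Burkholder [7, Theorem 2.10] and Hölder give
$$\mathbb EM^{2p}\le K\,\mathbb E\Big(\sum_jw_j^2\xi_j^2\Big)^p\le K2^{p-1}\,\mathbb E\sum_jw_j^2\xi_j^{2p}\le K2^p\,\mathbb E\xi_1^{2p}.$$
So $h_p(M,\Lambda)$ is uniformly integrable, and $\mathbb Eh_p(M,\Lambda)\to\mathbb Eh_p(\zeta,1)=0$. This is a contradiction. ∎

**Proof of Theorem 4.2.** By (5), $U_{n-1}/U_n\to1$, which is (4). Also,
$$\sum_{2^i<n\le2^{i+1}}\delta_n^2\le U_{2^{i+1}}/T_{2^i}^2=O(2^{-i}).$$
So $\sum\delta_n^2<\infty$ a.s., and Assumption 5 holds. Theorem 3.2 gives
$$T_{nk}\sim\eta_kn^{\alpha_k},\qquad Z_{nk}\sim\rho_kT_{nk}/T_n\sim(\alpha_k\eta_k/N)\,n^{\alpha_k-1-\beta}.$$
From (5) we also have
$$\sum_{j\le n}N_j(N_j-1)=\Big(\frac{\kappa N^2}{1+2\beta}+o(1)\Big)n^{1+2\beta}.$$

Take $r=o(n)$ in Lemma B.5, and put $\theta=\alpha_k+\alpha_l-1$. Summation by parts gives
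$$\sum_{r<j\le n}N_j(N_j-1)Z_{j-1,k}Z_{j-1,l}=\begin{cases}\big(\kappa\eta_k\eta_l\alpha_k\alpha_l/\theta+o(1)\big)n^\theta,&\theta>0,\\ O(\log n),&\theta\le0.\end{cases}$$
Multiply this sum by $f_{n,kl}=n^{(\alpha_k\wedge1+\alpha_l\wedge1)/2}/(T_{nk}T_{nl})$. The product tends to $\kappa\alpha_k\alpha_l/\theta$ if $\alpha_k,\alpha_l\ge1$, and to zero otherwise. In addition, $f_{n,kk}T_{nk}\to\mathbb I\{\alpha_k\le1\}/\eta_k$.

Now use Lemma B.5(c), first for $k=l$ and then for $k\ne l$. It shows that $f_{n,kl}U_{n,kl}$ converges in probability and that $c_{kl}f_{n,kl}U_{n,kl}\to\Omega_{kl}$. The limit of $f_{n,kk}U_{n,kk}$ is positive, since $\alpha_k>1$ forces $\beta>0$ and hence $\kappa>0$.

Thus $\Gamma_n$ converges in probability, and $\mathbf Y_n$ converges stably by (3). The theorem follows from the identity
$$n^{(\alpha_k\wedge1)/2}(\hat m_{nk}-m_k)=(f_{n,kk}U_{n,kk})^{1/2}\,Y_{nk}.\qquad∎$$

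**Proof of Corollary 5.1.** Under $H_0$, we have $\Theta_n=|P_n\hat\Gamma_n^{-1/2}\mathbf Y_n|^2$, where $P_n$ is the orthogonal projection onto the range of $\hat\Gamma_n^{1/2}D_nB^\top$.

Put $\tilde D=\operatorname{diag}(\tilde U_{kk}^{1/2}/\tilde T_k)$. Let $\Phi_n$ be the $\mathcal G_r$-measurable $d\times q$ matrix obtained by orthonormalizing the columns of $\tilde\Gamma^{1/2}\tilde DB^\top$. The range of $P_n$ is the image of the range of $\Phi_n$ under
$$\hat\Gamma_n^{1/2}D_n\tilde D^{-1}\tilde\Gamma^{-1/2}=I+o_P(1).$$
Hence $P_n-\Phi_n\Phi_n^\top=o_P(1)$. By (A4) with $\mathbf v_n=\tilde\Gamma^{-1/2}\Phi_n\mathbf v$, the vector $\Phi_n^\top\tilde\Gamma^{-1/2}\mathbf Y_n$ converges in law to $\mathcal N(0,I_q)$. This proves the first claim.

Under $H_1$, $B\hat{\mathbf m}_n\to B\mathbf m\ne0$ in probability, while $BD_n\hat\Gamma_nD_nB^\top=o_P(1)$ by (A5). This proves the second. ∎

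## Appendix B. Technical results

**Lemma B.1.** *Condition on $\mathcal G_{n-1}$ and drop the time indices, so that here $N=N_n$ and $H_k,S,Z_k$ refer to stage $n-1$. Then $\mathbb EX_k=\lambda_k$, $\operatorname{Var}X_k\le\lambda_k$, $\mathbb EX_k^4\le K(\lambda_k+\lambda_k^4)$, and*
$$\mathbb EX_kX_l=\mathbb I\{k=l\}\lambda_k+N(N-1)Z_kZ_l\,\omega_{kl}.\tag{B1}$$
*Here $\omega_{kl}=(1-\mathbb I\{k=l\}/H_k)/(1-1/S)$ in case (a), and $\omega_{kl}=1$ in case (b). For $k\ne l$,*
$$\operatorname{Var}(X_k^2)\le K(\lambda_k+\lambda_k^3),\qquad \operatorname{Var}(X_kX_l)\le3\lambda_k\lambda_l(1+\lambda_k+\lambda_l).\tag{B2}$$
*Finally,*
$$e_{nk}\le\epsilon_n\psi(\epsilon_n)+\epsilon_n\psi(1/H_{n-1,k}).\tag{B3}$$

*Proof.* Write $(x)_p$ for the falling factorial. For $k\ne l$, the moment $\mathbb E(X_k)_p(X_l)_q$ vanishes if $p+q>N$. Otherwise it equals $(N)_{p+q}(H_k)_p(H_l)_q/(S)_{p+q}$ in case (a), and $(N)_{p+q}Z_k^pZ_l^q$ in case (b). Both are at most $\lambda_k^p\lambda_l^q$. This gives the first three claims, (B1), and
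$$\mathbb EX_k^4\le\lambda_k^4+6\lambda_k^3+7\lambda_k^2+\lambda_k,\qquad \mathbb EX_k^2X_l^2\le(\lambda_k+\lambda_k^2)(\lambda_l+\lambda_l^2).$$
Then (B2) follows from $\mathbb EX_k^2\ge\lambda_k^2$, $\mathbb EX_kX_l\ge(1-1/N)\lambda_k\lambda_l$ and $\lambda_l\le N$.

If we also condition on $\mathbf A_n$, then $u_{nk}$ has mean $\epsilon_nA_{nk}$ and second moment at most $\epsilon_nA_{nk}^2(\epsilon_n+1/H_k)$. Taking the smaller of these two bounds and averaging over $\mathbf A_n$ gives (B3). ∎

**Lemma B.2.** *Under Assumptions 1 and 2, almost surely, $\sum\epsilon_n=\infty$, $H_{nk}\to\infty$, $T_{nk}\to\infty$, and*
$$\sum_n(1\wedge\epsilon_n)\big[\psi(1/H_{n-1,k})+1/H_{n-1,k}\big]<\infty.\tag{B4}$$

*Proof.* By uniform integrability, there is $J$ with $\inf_n\mathbb E(A_{nk}\wedge J)>0$. Put $y=(A_{nk}\wedge J)X_{nk}/H_{n-1,k}$. The Cauchy–Schwarz inequality and Lemma B.1 give
$$\mathbb E_{n-1}(1\wedge u_{nk})\ge\mathbb E_{n-1}\frac y{1+y}\ge\frac{(\mathbb E_{n-1}y)^2}{\mathbb E_{n-1}(y+y^2)}\ge c\,(1\wedge\epsilon_n).$$

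Fix $h>0$, and consider any finite set of stages with $h\le H_{n-1,k}<2h$. All but the last of them together add at most $h$ balls of color $k$. So $1\wedge u_{nk}$ sums to at most 2 over these stages. Consequently,
$$\mathbb E\sum_n(1\wedge\epsilon_n)\,\mathbb I\{h\le H_{n-1,k}<2h\}\le2/c .$$
Multiply by $\psi(1/h)+1/h$ and sum over $h=2^iH_{0k}$, $i\ge0$. Assumption 1 then gives (B4).

On $\{\sum\epsilon_n<\infty\}$, Lemma C.1 gives $\sum_nu_{nk}<\infty$ for every $k$. Then $S_n$ is bounded, which is impossible on this event since $\epsilon_n\ge1/S_{n-1}$. So $\sum(1\wedge\epsilon_n)=\infty$ a.s. Now (B4) forces $H_{nk}\to\infty$, and hence $T_{nk}\to\infty$. ∎

**Lemma B.3.** *Under Assumptions 1 and 2, almost surely on $\{\sum\epsilon_n\psi(\epsilon_n)<\infty\}$, the sequence $\log H_{nk}-\sum_{j\le n}m_{jk}\epsilon_j$ has a finite limit, and $H_{nk}/T_{nk}\to m_k$.*

*Proof.* On this event $\epsilon_n\to0$, so (B3) and (B4) give $\sum e_{nk}<\infty$. By Lemma C.1, the series $\sum u_{nk}\wedge u_{nk}^2$ and $\sum(u_{nk}-m_{nk}\epsilon_n)$ converge. Since $0\le u-\log(1+u)\le u\wedge u^2$, the first claim follows.

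Lemma C.1 also gives $\sum\mathbb E(u_{nk}\wedge u_{nk}^2\mid\mathcal G_{n-1}^+)<\infty$. Applied with the filtration $(\mathcal G_n^+)$, it then shows that $\sum X_{nk}(A_{nk}-m_{nk})/H_{n-1,k}$ converges. By Kronecker's lemma, $M_{nk}=o(H_{nk})$. The second claim follows from (A1). ∎

**Lemma B.4.** *Under Assumptions 2 and 3, the sequence $\log H_{nk}-\sum_{j\le n}\log(1+\epsilon_jA_{jk})$ has a finite limit a.s. on $\{\epsilon_n\to0\}$. Where also $\epsilon_n=O(\delta_n)$, so does*
$$\log H_{nk}-\rho_k\tau_n-\sum_{j\le n}\epsilon_j(A_{jk}-m_{jk})+\sum_{j\le n}g_{jk},$$
*with $g_{jk}=\epsilon_jA_{jk}-\log(1+\epsilon_jA_{jk})\in[0,\epsilon_j^2A_{jk}^2/2]$.*

*Proof.* Put $\Delta_j=u_{jk}-\epsilon_jA_{jk}=A_{jk}(X_{jk}-\lambda_{jk})/H_{j-1,k}$. Then $\mathbb E_{j-1}\Delta_j^2\le K\epsilon_j/H_{j-1,k}$, which is summable on $\{\epsilon_n\to0\}$ by (B4). Taylor's formula gives
$$\Big|\log(1+u_{jk})-\log(1+\epsilon_jA_{jk})-\frac{\Delta_j}{1+\epsilon_jA_{jk}}\Big|\le\frac{\Delta_j^2}2 .$$
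The fraction on the left is a martingale difference, because $\mathbf X_j$ and $\mathbf A_j$ are independent given $\mathcal G_{j-1}$. Lemma C.1 proves the first claim, and Assumption 2 then gives the second. ∎

The next lemma takes the place of the exact orders in the proof of Theorem 4.1.

**Lemma B.5.** *Suppose that Assumptions 2, 3 and 5 hold and that $\delta_n\to0$ a.s. Then there are integers $r=r_n<n$ tending to infinity, positive variables $\tilde T_k$, and positive semidefinite matrices $\tilde U$ with positive diagonal, with the following properties. The quantities $\tilde T_k$ and $\tilde U$ depend on $n$ and are $\mathcal G_r$-measurable, and:*

*(a) $(H_{rk}+T_{rk})^2=o_P(\tilde U_{kk})$;*

*(b) $T_{nk}=(1+o_P(1))\tilde T_k$ and $U_{n,kl}=\tilde U_{kl}+o_P\big((\tilde U_{kk}\tilde U_{ll})^{1/2}\big)$;*

*(c) $U_{n,kl}=\mathbb I\{k=l\}T_{nk}+\sum_{r<j\le n}N_j(N_j-1)Z_{j-1,k}Z_{j-1,l}+o_P\big((U_{n,kk}U_{n,ll})^{1/2}\big)$;*

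*(d) if (4) holds, then $\max_{r<j\le n}X_{jk}^2=o_P(\tilde U_{kk})$.*

*If $\sum\delta_n^2<\infty$ a.s., one may take $r_n=o(n)$.*

*Proof.* By (P) or Theorem 3.2, $T_n=O(S_n)$. Hence $\epsilon_n=O(\delta_n)$.

Fix one sample point at which the limits in Assumption 5 are finite and positive and $\delta_n\to0$. If $\sum\delta_n^2<\infty$ a.s., require this too. Let $(\nu_n)$ be the sequence of batch sizes at that point. Then Assumption 5 also holds with
$$a_n=\sum_{j\le n}\nu_j,\qquad b_n=\sum_{j\le n}\nu_j^2,$$
and we use these constants. Put $\bar\delta_n=\nu_n/a_n$, which tends to zero. If $\sum\bar\delta_n^2=\infty$, then (P) holds by our choice.

Unmarked sums below run over $r<j\le n$. Define the $\mathcal G_r$-measurable quantities
$$\hat N=T_r/a_r,\qquad\hat Q=U_r/b_r,\qquad z_{jk}=Z_{rk}(a_j/a_r)^{\rho_k-1},$$
$$\tilde T_k=\hat N\sum\nu_jz_{jk},\qquad V_k=\tilde T_k+\hat Q\sum\nu_j^2z_{jk}^2,$$
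$$\tilde U=\hat Q\sum\nu_j^2\,\mathbf z_j\mathbf z_j^\top+\hat N\sum\nu_j\big(\operatorname{diag}\mathbf z_j-\mathbf z_j\mathbf z_j^\top\big).$$
Each $z_{jk}$ is nonincreasing in $j$, and $\sum_kz_{jk}\le1$. So $\tilde U$ is positive semidefinite, and $0<\tilde U_{kk}\le V_k$.

*Step 1: the choice of $r_n$.* We choose $r_n\to\infty$ so that
$$\sum\bar\delta_j^2\to0,\qquad H_{rk}+T_{rk}=o_P(\tilde T_k),\qquad(H_{rk}+T_{rk})^2=o_P(V_k).\tag{B5}$$
The definitions give
$$\tilde T_k\ge H_{rk}\frac{T_r}{S_r}\Big(1-\frac{a_r}{a_n}\Big)\Big(\frac{a_n}{a_r}\Big)^{\rho_k},\qquad V_k\ge H_{rk}^2\,\frac{\hat Qa_r^2}{S_r^2}\sum\bar\delta_j^2\Big(\frac{a_j}{a_r}\Big)^{2\rho_k}.\tag{B6}$$
For fixed $r$, the first bound tends to infinity with $n$. So if $\sum_1^\infty\bar\delta_j^2<\infty$, then (B5) holds once $r_n\to\infty$ slowly enough. We may then also take $r_n=o(n)$.

Suppose instead that $\sum_1^\infty\bar\delta_j^2=\infty$. For $\gamma>0$, let $r$ be the least positive integer with $\sum\bar\delta_j^2\le\gamma$. As $n\to\infty$, we have $r\to\infty$ and $\sum\bar\delta_j^2\to\gamma$. Put $s_j=\sum_{r<i\le j}\bar\delta_i^2$ and $\delta^*=\sup_{i>r}\bar\delta_i$. Then
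$$\log(a_j/a_r)\ge\sum_{r<i\le j}\bar\delta_i\ge s_j/\delta^*,$$
and therefore
$$\sum\bar\delta_j^2(a_j/a_r)^{2\rho_k}\ge\frac{2\rho_k}{\delta^*}\sum\bar\delta_j^2s_j\ge\frac{\rho_ks_n^2}{\delta^*}\to\infty .$$
Let $\gamma=\gamma_n\to0$ so slowly that $r$ and this sum still tend to infinity. Then also $a_n/a_r\to\infty$.

Since $\sum_{j\le r}\mathbb E_{j-1}(S_j-S_{j-1})\le KT_r$, Lemma C.2 gives $S_r=O_P(a_r)$. By (P), $T_{rk}\le H_{rk}/a_*$. Thus (B6) implies (B5).

In both cases, (B5) shows that $\tilde T_k$ and $V_k$ tend to infinity in probability.

*Step 2: replacing the batch sizes.* Let $w_{r+1}\ge\dots\ge w_n\ge w_{n+1}=0$. Summation by parts gives
$$\sum(N_j-\hat N\nu_j)w_j=\sum(w_j-w_{j+1})(T_j-\hat Na_j).$$
By Assumption 5, $\sup_{j\ge r}|T_j/(\hat Na_j)-1|\to0$ a.s. The same argument applies to $U_j$. Hence, uniformly over such weights,
$$\begin{aligned}\sum N_jw_j&=(1+o(1))\,\hat N\sum\nu_jw_j+o(T_rw_{r+1}),\\ \sum N_j^2w_j&=(1+o(1))\,\hat Q\sum\nu_j^2w_j+o(U_rw_{r+1}).\end{aligned}\tag{B7}$$
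Take $w_j=a_j^{-2}$ in the second line. Since $U_r\le T_r^2=O(a_r^2)$, (B5) gives $\sum\delta_j^2\to0$ a.s. So $\sum\epsilon_j^2\to0$ a.s. as well.

*Step 3: the composition between stages $r$ and $n$.* By Lemmas B.4 and C.2, uniformly for $r\le j\le n$,
$$H_{jk}=(1+o_P(1))\,H_{rk}\,e^{\rho_k(\tau_j-\tau_r)}.$$
Theorem 3.1 gives $\sum_{k\le t}Z_{rk}\to1$. Summing over the colors, we obtain $S_j/S_r=(1+o_P(1))e^{\tau_j-\tau_r}$ uniformly.

Next, $b_r\le a_r\sum_{j\le r}\bar\delta_j\nu_j=o(a_r^2)$. So Lemma C.2 gives $M_{rk}=O_P(\sqrt{b_r})=o_P(T_r)$. Summation by parts and Lemma C.2 also give
$$\max_{r<j\le n}\frac{|M_{jk}-M_{rk}|}{T_j}\le2\max_{r<j\le n}\Big|\sum_{r<i\le j}\frac{X_{ik}(A_{ik}-m_{ik})}{T_i}\Big|=o_P(1),$$
because the conditional variances sum to at most $K\sum\delta_j^2$.

By (A1) and Theorem 3.1, $S_j=(1+o_P(1))m_1T_j$ uniformly for $r\le j\le n$. Thus $e^{\tau_j-\tau_r}=(1+o_P(1))a_j/a_r$ uniformly. As $a_{j-1}/a_j\to1$, we conclude that
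$$\max_{r<j\le n}|Z_{j-1,k}/z_{jk}-1|=o_P(1).\tag{B8}$$

*Step 4: the conditional moments.* Apply (B7) with $w_j=z_{jk}$ and with $w_j=z_{jk}z_{jl}$. The boundary terms are controlled by (B5):
$$T_rZ_{rk}=O(H_{rk})=o_P(\tilde T_k),\qquad T_rZ_{rk}Z_{rl}\le U_rZ_{rk}Z_{rl}=O(H_{rk}H_{rl})=o_P\big(\sqrt{V_kV_l}\big).$$
By the Cauchy–Schwarz inequality, both $\hat Q\sum\nu_j^2z_{jk}z_{jl}$ and $\hat N\sum\nu_jz_{jk}z_{jl}$ are at most $\sqrt{V_kV_l}$. In (B1), $\omega_{kl}\to1$ by Lemma B.2. Together with (B8), these facts give
$$\sum\lambda_{jk}=(1+o_P(1))\tilde T_k,\qquad\sum(\lambda_{jk}+\lambda_{jk}^2)=(1+o_P(1))V_k,\tag{B9}$$
and
$$\begin{aligned}\sum\mathbb E_{j-1}X_{jk}X_{jl}&=\mathbb I\{k=l\}\tilde T_k+\sum N_j(N_j-1)Z_{j-1,k}Z_{j-1,l}+o_P\big(\sqrt{V_kV_l}\big)\\&=\tilde U_{kl}+o_P\big(\sqrt{V_kV_l}\big).\end{aligned}\tag{B10}$$
Since $\mathbb E_{j-1}X_{jk}^2\ge\max(\lambda_{jk},\lambda_{jk}^2)$, we get $\tilde U_{kk}\ge(\frac12+o_P(1))V_k$. So (a) follows from (B5).

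*Step 5: the fluctuations.* By (B2) and (B9), the conditional variances of $X_{jk}^2$ sum to $O_P(V_k^{3/2})$. For $k\ne l$, those of $X_{jk}X_{jl}$ sum to $O_P(V_k\sqrt{V_l}+V_l\sqrt{V_k})$. In both cases the sum is $o_P(V_kV_l)$. The $V_k$ are $\mathcal G_r$-measurable, so Lemma C.2 gives
$$\sum\big(X_{jk}X_{jl}-\mathbb E_{j-1}X_{jk}X_{jl}\big)=o_P\big(\sqrt{V_kV_l}\big).$$
In the same way, $\sum(X_{jk}-\lambda_{jk})=o_P(\tilde T_k)$. The first $r$ stages are negligible by (B5), since $U_{r,kl}\le T_{rk}T_{rl}$. With (B9) and (B10), this proves (b) and (c).

Finally, assume (4). Since $z_{jk}$ is nonincreasing in $j$,
$$\max_{r<j\le n}N_j^2z_{jk}^2\le\Big(\sup_{i>r}\frac{N_i^2}{U_i}\Big)\Big(U_rZ_{rk}^2+\sum N_j^2z_{jk}^2\Big)=o_P(V_k).$$
By (B8), $\max_j\lambda_{jk}^2=o_P(V_k)$. Lemma B.1 and (B9) then give $\sum\mathbb E_{j-1}X_{jk}^4=o_P(V_k^2)$. By Lemma C.2, $\sum X_{jk}^4=o_P(V_k^2)$, which proves (d). ∎

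## Appendix C. Some auxiliary results

In the first two lemmas, $(\mathcal F_j)$ is a filtration, $y_j\ge0$ is adapted, and $\xi_j$ is adapted with $\mathbb E(\xi_j\mid\mathcal F_{j-1})=0$. Conditional moments need only be a.s. finite, since predictable stopping reduces the statements to the integrable case.

**Lemma C.1** (see [7, Chapter 2]). *The following hold almost surely.*

*(i) $\sum y_j<\infty$ on $\{\sum\mathbb E(y_j\mid\mathcal F_{j-1})<\infty\}$. The converse holds if $y_j\le1$.*

*(ii) $\sum\xi_j$ converges on $\{\sum\mathbb E(\xi_j^2\mid\mathcal F_{j-1})<\infty\}$.*

*(iii) $\sum[y_j-\mathbb E(y_j\mid\mathcal F_{j-1})]$ converges on $\{\sum\mathbb E(y_j\wedge y_j^2\mid\mathcal F_{j-1})<\infty\}$.*

Part (iii) follows by applying (ii) to the centered $y_j\mathbb I\{y_j\le1\}$ and (i) to $y_j\mathbb I\{y_j>1\}$.

**Lemma C.2** (Lenglart's inequalities). *For $x,v>0$,*
$$\mathbb P\Big(\sum y_j>x,\ \sum\mathbb E(y_j\mid\mathcal F_{j-1})\le v\Big)\le\frac vx,$$
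$$\mathbb P\Big(\sup_n\Big|\sum_{j\le n}\xi_j\Big|>x,\ \sum\mathbb E(\xi_j^2\mid\mathcal F_{j-1})\le v\Big)\le\frac v{x^2}.$$

*Proof.* Stop just before the predictable sum exceeds $v$. Then apply the inequality of Markov or of Kolmogorov. ∎

The last lemma is a conditional form of the martingale central limit theorem [7, Chapter 3]. We include the classical characteristic-function argument because the variances need not converge.

**Lemma C.3.** *Let Assumption 3 hold, let $r_n\to\infty$, and let $F\in\mathcal G_\infty$. For $j>r_n$, let $\mathbf w_{nj}\in\mathbb R^d$ be $\mathcal G_{j-1}^+$-measurable, and let $s_n^2\ge0$ be $\mathcal G_{r_n}$-measurable. Suppose that $\mathbb P(F,\ \sum_j|\mathbf w_{nj}|^2>K_0)\to0$ for some constant $K_0$. Suppose also that, in probability on $F$,*
$$\sup_j|\mathbf w_{nj}|\to0,\qquad\sum_j\mathbf w_{nj}^\top C\mathbf w_{nj}-s_n^2\to0 .$$
*If the series $\Sigma_n=\sum_j\mathbf w_{nj}^\top(\mathbf A_j-\mathbb E\mathbf A_j)$ converge a.s., then $\mathbb E_{r_n}e^{ix\Sigma_n}-e^{-x^2s_n^2/2}\to0$ in probability on $F$, for every real $x$.*

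*Proof.* By scaling, take $x=1$. We have $\mathbb E_{r_n}\mathbb I_F\to\mathbb I_F$ in $L^1$. So if uniformly bounded variables tend to zero in probability on $F$, their conditional expectations given $\mathcal G_{r_n}$ do too.

Choose constants $\gamma_n\to0$ with $\mathbb P(F,\ \sup_j|\mathbf w_{nj}|>\gamma_n)\to0$. Set the weights to zero from the first $j$ at which $|\mathbf w_{nj}|>\gamma_n$ or $\sum_{i\le j}|\mathbf w_{ni}|^2>K_0$. By the preceding observation, it suffices to treat the modified weights.

Let $\varphi_j$ be the characteristic function of $\mathbf A_j-\mathbb E\mathbf A_j$. Assumption 3 gives
$$\log\varphi_j(\mathbf w)=-\tfrac12\mathbf w^\top C\mathbf w+o(|\mathbf w|^2)\quad\text{as }\mathbf w\to0\text{ and }j\to\infty.$$
Hence $\Pi_n=\prod_j\varphi_j(\mathbf w_{nj})$ and its partial products are uniformly bounded away from zero for large $n$. Also $e^{-s_n^2/2}/\Pi_n\to1$ in probability on $F$. Successive conditioning gives $\mathbb E_{r_n}(e^{i\Sigma_n}/\Pi_n)=1$. Therefore
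$$\big|\mathbb E_{r_n}e^{i\Sigma_n}-e^{-s_n^2/2}\big|\le\mathbb E_{r_n}\big|1-e^{-s_n^2/2}/\Pi_n\big|,$$
and the right side tends to zero in probability on $F$. ∎
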